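\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\dP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\liml}{\overset{\mathcal{L}}{\longrightarrow}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries A short proof that the memory of the\\
Elephant Random Walk can be estimated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bercu and Laulin showed that their quasi-maximum likelihood estimator of the
memory of the elephant random walk is strongly consistent for every value of
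the parameter. Their proof calls on a different limit theorem for the walk in
each of the diffusive, critical and superdiffusive regimes. We give a one-page
proof that does not distinguish between regimes and uses no limit theorem for
the walk. It needs only an algebraic identity and the convergence of
martingales bounded in $L^2$. The same identity then leads quickly to the limit
laws of the estimator, including the critical one, and to local asymptotic
normality and mixed normality.

\medskip\noindent
\textbf{MSC:} primary 60G50; secondary 60G42, 62M09

\smallskip\noindent
\textbf{Keywords:} Elephant random walk; Quasi-maximum likelihood; Strong
consistency; Martingales
\end{abstract}

\section{Introduction}

The elephant random walk (ERW) of Sch\"utz and Trimper \cite{ST} is a walk on
the integers whose steps are drawn from its own past. It has two parameters $p$
and $q$ in $[0,1]$. The first step $X_1$ equals $1$ with probability $q$ and
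$-1$ otherwise. Once $n\geq1$ steps have been made, an index $k$ is sampled
uniformly from $\{1,\ldots,n\}$ and, independently,
\begin{equation}
\label{STEPS}
X_{n+1}=\begin{cases}
+X_k & \text{with probability } p,\\
-X_k & \text{with probability } 1-p.
\end{cases}
\end{equation}
We write $S_n=X_1+\cdots+X_n$ for the position and $Y_n=S_n/n$ for the mean
step. The walk is called diffusive, critical or superdiffusive according as its
memory $p$ is smaller than, equal to or larger than $3/4$. Its limit theorems
in these regimes can be found in \cite{BB,B,CGS}.

To recover $p$ from one trajectory, Bercu and Laulin \cite{BL} proposed the
estimator
\begin{equation}
\label{PHAT}
\wh p_n=\frac{1}{2A_n}\sum_{k=1}^{n-1}Y_k(X_{k+1}+Y_k),
\qquad\text{where}\qquad
A_n=\sum_{k=1}^{n-1}Y_k^2 .
\end{equation}
It is well defined for $n\geq2$, since $A_n\geq A_2=1$. Their main theorem
\cite[Theorem 3.1]{BL} states that $\wh p_n\to p$ almost surely, for every $p$
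in $[0,1]$.

The difficulty is to show that $A_n\to\infty$ almost surely. In \cite{BL}, this
is deduced from three theorems of \cite{B}: a quadratic strong law for $p<3/4$,
another one for $p=3/4$, and the almost sure convergence of $S_n/n^{2p-1}$ to a
random variable $L$ for $p>3/4$. The last case also requires $\dP(L=0)=0$,
which is more than the non-degeneracy invoked in \cite{BL}. This property is
known. Gu\'erin, Laulin and Raschel \cite{GLR} derive it from a fixed-point
equation, and Qin \cite[Proposition 1.5]{Q1} from an embedding in continuous
time; see \cite[Remark 1.4]{Q1} for earlier sources. One could also reduce the
three cases to $p=0$ with the monotone coupling of
\cite[Proposition 1.9]{Q1}, but the divergence would still have to be proved or
quoted there.

Our proof uses none of these results. We compute the increments of $nY_n^2$ and
find that, if the series $\sum Y_n^2$ converged, then $nY_n^2$ would tend to
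infinity. This is impossible, because the harmonic series diverges. The value
of $p$ plays no role in the argument.

The two ingredients have a history. Lemma \ref{L-BOUND} is the textbook proof
of the strong law for martingales, see \cite[Chapter 2]{HH}. The identity in
Lemma \ref{L-ID} is a form of Welford's updating rule for a sum of squares
\cite{We}. An equivalent identity was used by Kumon and Takemura
\cite[equation (6)]{KT} to prove a game-theoretic law of large numbers. The
closest argument to ours that we know is due to Horikoshi and Takemura
\cite{HT}, who bet against the past average to force
$\limsup |S_n|/\sqrt n\geq1$ for a fair coin. For the ERW, the quantity
$nY_n^2$ also appears in a change of measure of Qin
\cite[Proposition 3.7]{Q2}. Our contribution is to observe that the two lemmas
are enough for consistency. The order of the reasoning in \cite{BL} can then be
reversed: the diffusive quadratic strong law, the existence of $L$ and the fact
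that $L\neq0$ all follow, path by path, from the convergence of the estimator
and its rate.

Section \ref{S-QML} recalls where the estimator comes from, and Section
\ref{S-MR} states the results. The proof of the main theorem consists of
Appendix A and the first paragraph of Appendix B. The rest of Appendix B
derives the other limit theorems of \cite{BL} from it.

\section{Quasi-maximum likelihood estimation}
\label{S-QML}

Let $\cF_n=\sigma(X_1,\ldots,X_n)$ and $a=2p-1$. Given $\cF_n$, the step
recalled in \eqref{STEPS} has mean $Y_n$, and it is multiplied by an
independent sign of mean $a$. Hence
\begin{equation}
\label{MEAN}
\E[X_{n+1}\mid\cF_n]=aY_n .
\end{equation}
Equivalently, $X_{n+1}$ takes the value $x\in\{-1,1\}$ with conditional
probability $(1+axY_n)/2$. Up to a factor that does not involve $p$, the
likelihood of the first $n$ steps is therefore
\begin{equation}
\label{LIKE}
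L_n(p)=\prod_{k=1}^{n-1}(1+aX_{k+1}Y_k).
\end{equation}
Following \cite{BL}, replace $\log(1+x)$ by $x-x^2/2$ in $\log L_n(p)$. The
result is the quadratic function $a\sum_{k<n}X_{k+1}Y_k-a^2A_n/2$, which is
largest at $a=2\wh p_n-1$. Its second derivative with respect to $p$ is $-V_n$,
where
\[
V_n=4A_n
\]
is the approximate Fisher information used in \cite{BL}.

\section{Main results}
\label{S-MR}

The main theorem is the following one, which is \cite[Theorem 3.1]{BL}.

\begin{theorem}
\label{T-MAIN}
For all $p$ and $q$ in $[0,1]$,
\[
\lim_{n\to\infty}\wh p_n=p\qquad\text{a.s.}
\]
\end{theorem}

The statements below are by-products of its proof. They correspond to Theorems
3.2, 3.3, 3.5, 3.8 and 3.9 of \cite{BL}; we do not revisit the confidence
intervals and tests given there. In the likelihood expansions, $(h_n)$ is any
real sequence with a finite limit $h$ such that the perturbed parameter stays
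in $[0,1]$.

\subsection{The diffusive regime}

\begin{theorem}
\label{T-DR}
Let $0\leq p<3/4$ and $I(p)=4/(3-4p)$. Then $V_n/\log n\to I(p)$ almost surely,
and
\[
\sqrt{\log n}\,(\wh p_n-p)\liml\cN\Bigl(0,\frac{3-4p}{4}\Bigr).
\]
Moreover, local asymptotic normality holds: there are $\cF_n$-measurable random
variables $\Delta_n\liml\cN(0,I(p))$ such that
\[
\log\frac{L_n(p+h_n/\sqrt{\log n})}{L_n(p)}
=h_n\Delta_n-\frac{h^2}{2}I(p)+o(1)\qquad\text{a.s.}
\]
\end{theorem}

\subsection{The critical regime}

\begin{theorem}
\label{T-CR}
Let $p=3/4$, let $(B_t)$ be a standard Brownian motion and put
$\Lambda=\int_0^1B_t^2\,\mathrm{d}t$. Then
\[
\Bigl(\frac{V_n}{(\log n)^2},\ (\wh p_n-p)\log n\Bigr)
\liml\Bigl(4\Lambda,\ \frac{B_1^2-1}{4\Lambda}\Bigr).
\]
\end{theorem}

\begin{remark}
Only the first coordinate is treated in \cite{BL}, by means of a strong
invariance principle. Up to a factor $1/2$, the limit of the second one is the
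law of White \cite{Wh} and Dickey and Fuller \cite{DF} for an autoregression
with a unit root. There too, the numerator comes from summing the increments of
a square.
\end{remark}

\subsection{The superdiffusive regime}

\begin{theorem}
\label{T-SR}
Let $3/4<p<1$. Almost surely, $S_n/n^{2p-1}$ has a finite nonzero limit $L$,
and $J_n=V_n/n^{4p-3}$ tends to $J=4L^2/(4p-3)$. Furthermore,
\begin{equation}
\label{SELFN}
\sqrt{V_n}\,(\wh p_n-p)\liml\cN(0,1).
\end{equation}
Local asymptotic mixed normality also holds: there are $\cF_n$-measurable
random variables $\Delta_n$ such that $(\Delta_n,J_n)\liml(\sqrt J\,G,J)$,
with $G$ standard Gaussian and independent of $J$, and
\[
\log\frac{L_n(p+h_n/\sqrt{n^{4p-3}})}{L_n(p)}
=h_n\Delta_n-\frac{h^2}{2}J_n+o(1)\qquad\text{a.s.}
\]
\end{theorem}

\begin{remark}
The value $p=1$ is covered by Theorem \ref{T-MAIN} but must be left out of
Theorem \ref{T-SR}. In that case all the steps are equal, so $\wh p_n=1$ for
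every $n\geq2$ and \eqref{SELFN} fails. In both likelihood expansions,
replacing $h_n\Delta_n$ by $h\Delta_n$ adds a term that tends to zero in
probability.
\end{remark}

\appendix
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{theorem}{0}
\section*{Appendix A. The martingale approach}

Let $\eps_{k+1}=X_{k+1}-aY_k$. By \eqref{MEAN}, we have
$\E[\eps_{k+1}\mid\cF_k]=0$ and $\E[\eps_{k+1}^2\mid\cF_k]=1-a^2Y_k^2\leq1$.
Substituting $X_{k+1}=aY_k+\eps_{k+1}$ in \eqref{PHAT} gives, as in \cite{BL},
\begin{equation}
\label{ERROR}
\wh p_n-p=\frac{M_n}{2A_n},
\qquad\text{where}\qquad
M_n=\sum_{k=1}^{n-1}Y_k\eps_{k+1}.
\end{equation}

\begin{lemma}
\label{L-BOUND}
There is an almost surely finite random variable $C$ such that
$|M_n|\leq CA_n^{3/4}$ for all $n$.
\end{lemma}

\begin{proof}
As $A_{k+1}$ is $\cF_k$-measurable and at least $1$, the sums
$Z_n=\sum_{k=1}^{n-1}A_{k+1}^{-3/4}Y_k\eps_{k+1}$ form a martingale, and
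\[
\E[Z_n^2]\leq\E\Bigl[\sum_{k=1}^{n-1}\frac{A_{k+1}-A_k}{A_{k+1}^{3/2}}\Bigr]
\leq1+\int_1^\infty\frac{\mathrm{d}x}{x^{3/2}}=3.
\]
Thus $(Z_n)$ converges almost surely, and $C=2\sup_n|Z_n|$ is almost surely
finite. Since $(A_k)$ is nondecreasing and $A_1=0$, summation by parts gives
\[
|M_n|=\Bigl|\sum_{k=1}^{n-1}\bigl(A_{k+1}^{3/4}-A_k^{3/4}\bigr)(Z_n-Z_k)\Bigr|
\leq CA_n^{3/4}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{L-ID}
For all $n\geq1$,
\begin{equation}
\label{ID}
nY_n^2=D_n+(4p-3)A_n+2M_n,
\qquad\text{where}\qquad
D_n=1+\sum_{k=1}^{n-1}\frac{(X_{k+1}-Y_k)^2}{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
Square the relation $Y_{k+1}=Y_k+(X_{k+1}-Y_k)/(k+1)$ and multiply by $k+1$ to
get
\[
(k+1)Y_{k+1}^2-kY_k^2=2Y_kX_{k+1}-Y_k^2+\frac{(X_{k+1}-Y_k)^2}{k+1}.
\]
Here $2Y_kX_{k+1}-Y_k^2=(4p-3)Y_k^2+2Y_k\eps_{k+1}$. Sum over $k<n$ and use
$Y_1^2=1$.
\end{proof}

\setcounter{section}{2}
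\setcounter{subsection}{0}
\setcounter{equation}{0}
\setcounter{theorem}{0}
\section*{Appendix B. Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{T-MAIN}]
Fix a trajectory with $C<\infty$, and suppose that $(A_n)$ is bounded. Then
$(M_n)$ is bounded by Lemma \ref{L-BOUND}. Also $Y_k\to0$, so that
$(X_{k+1}-Y_k)^2\to1$ and $D_n\to\infty$. By \eqref{ID}, $nY_n^2\to\infty$. In
particular $Y_n^2\geq1/n$ for large $n$, which contradicts the boundedness of
$(A_n)$. Hence $A_n\to\infty$, and \eqref{ERROR} and Lemma \ref{L-BOUND} give
\begin{equation}
\label{RATE}
|\wh p_n-p|\leq\frac{C}{2A_n^{1/4}}\longrightarrow0 .
\end{equation}
This proves the theorem.
\end{proof}

We turn to the by-products, and assume from now on that $p<1$. Put
$\delta=4p-3$ and $\delta_n=4\wh p_n-3$, so that $\delta_n\to\delta<1$ almost
surely. By \eqref{ERROR}, identity \eqref{ID} reads, for $n\geq2$,
\begin{equation}
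\label{REC}
n(A_{n+1}-A_n)=nY_n^2=D_n+\delta_nA_n .
\end{equation}
Let $\ell=\limsup Y_n^2\leq1$. We have $\limsup A_n/n\leq\ell$ and
$0\leq D_n\leq1+4\log n$. Dividing \eqref{REC} by $n$ thus gives
$\ell\leq\max(\delta,0)\,\ell$, so $\ell=0$. Therefore
\begin{equation}
\label{LLN}
Y_n\to0\qquad\text{and}\qquad D_n\sim\log n\qquad\text{a.s.}
\end{equation}
Since $A_n\to\infty$, we also have $\sum_{k<n}\rho_kY_k^2\sim A_n$ whenever
$\rho_k\to1$. We use this fact below without further comment.

For convergence in law we quote two standard theorems. Let $(N_n)$ be a square
integrable martingale whose increments are bounded by a constant, and let
$\langle N\rangle_n$ be its predictable quadratic variation. The bound on the
increments makes the Lindeberg conditions automatic.
\begin{enumerate}
\item[(i)] \emph{Stable central limit theorem}
\cite[Theorem 3.2 and Corollary 3.1]{HH}. If $v_n\to\infty$ is deterministic
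and $\langle N\rangle_n/v_n\to W<\infty$ almost surely, then
$(N_n/\sqrt{v_n},W)\liml(\sqrt W\,G,W)$, where $G$ is standard Gaussian and
independent of $W$.
\item[(ii)] \emph{Functional central limit theorem}
\cite[Chapter 7, Theorem 1.4]{EK}. If $\langle N\rangle_n\sim\log n$ almost
surely, then $(N_{\lfloor n^t\rfloor}/\sqrt{\log n})_{0\leq t\leq1}$ converges
in law to a standard Brownian motion in the Skorokhod space.
\end{enumerate}

\subsection{The diffusive regime}

\begin{proof}[Proof of Theorem \ref{T-DR}]
\emph{Step 1: growth of $A_n$.} Let $r_n=A_n/\log n$. By \eqref{REC},
\[
r_{n+1}=(1-\gamma_n)r_n+\beta_n,\qquad
1-\gamma_n=\Bigl(1+\frac{\delta_n}{n}\Bigr)\frac{\log n}{\log(n+1)},\qquad
\beta_n=\frac{D_n}{n\log(n+1)}.
\]
Almost surely, $n\gamma_n\to3-4p>0$ and $n\beta_n\to1$. Put $W=1/(3-4p)$. Given
$\eta>0$, choose $m$ such that $0<\gamma_n<1$ and
$|\beta_n-\gamma_nW|\leq\eta\gamma_n$ for $n\geq m$. By induction,
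\[
|r_n-W|\leq\eta+|r_m-W|\prod_{k=m}^{n-1}(1-\gamma_k),
\]
and the product tends to zero. Thus, with $v_n=\log n$,
\begin{equation}
\label{GROWTH}
\frac{A_n}{v_n}\longrightarrow W\in(0,\infty)\qquad\text{a.s.}
\end{equation}
The next two steps use only \eqref{LLN} and \eqref{GROWTH}. They are valid for
any deterministic $v_n\to\infty$, and $W$ may be random.

\smallskip
\emph{Step 2: asymptotic normality.} The increments of $(M_n)$ are bounded by
$2$, and $\langle M\rangle_n=\sum_{k<n}(1-a^2Y_k^2)Y_k^2\sim A_n$. By (i) and
\eqref{ERROR},
\[
\sqrt{V_n}\,(\wh p_n-p)=\frac{M_n}{\sqrt{A_n}}\liml\cN(0,1).
\]

\smallskip
\emph{Step 3: the likelihood ratio.} By \eqref{LIKE},
\[
\frac{L_n(p+h_n/\sqrt{v_n})}{L_n(p)}=\prod_{k=1}^{n-1}(1+t_n\xi_k),\qquad
t_n=\frac{2h_n}{\sqrt{v_n}},\qquad
\xi_k=\frac{X_{k+1}Y_k}{1+aX_{k+1}Y_k}.
\]
The denominator of $\xi_k$ is almost surely positive, being twice the
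conditional probability of the observed step. Consider the martingale
\[
P_n=\sum_{k=1}^{n-1}\frac{Y_k\eps_{k+1}}{\max(1-a^2Y_k^2,\,1/2)} .
\]
Its increments are bounded by $4$, and $\langle P\rangle_n\sim A_n$. Its $k$-th
term equals $\xi_k$ as soon as $a^2Y_k^2\leq1/2$. Hence, almost surely,
$\sum_{k<n}\xi_k=P_n+O(1)$, while $\sup_k|\xi_k|<\infty$ and
$\sum_{k<n}\xi_k^2\sim A_n$. As $t_n\to0$, Taylor's formula yields
\[
\sum_{k=1}^{n-1}\log(1+t_n\xi_k)
=t_nP_n-\frac{t_n^2}{2}A_n(1+o(1))+o(1)
=h_n\Delta_n-\frac{h^2}{2}\,\frac{V_n}{v_n}+o(1)\quad\text{a.s.},
\]
where $\Delta_n=2P_n/\sqrt{v_n}$. By (i),
$(\Delta_n,V_n/v_n)\liml(2\sqrt W\,G,4W)$. In the diffusive regime
$4W=I(p)$, and the three steps give the theorem.
\end{proof}

\subsection{The critical regime}

\begin{proof}[Proof of Theorem \ref{T-CR}]
We use the usual martingale of the ERW \cite{B,CGS}, namely $U_n=b_nS_n$ with
$b_n=\Gamma(n)/\Gamma(n+1/2)\sim n^{-1/2}$. Since
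$S_{n+1}=(1+\frac1{2n})S_n+\eps_{n+1}$, its increments are
$b_{n+1}\eps_{n+1}$. They are bounded, and $\langle U\rangle_n\sim\log n$ by
\eqref{LLN}. By (ii), the process
$B^{(n)}_t=U_{\lfloor n^t\rfloor}/\sqrt{\log n}$ converges in law to $(B_t)$,
which recovers the critical functional limit of \cite{BB}. Now
$k^2b_k^2\log(1+1/k)\to1$, so that almost surely
\[
\int_0^1\bigl(B^{(n)}_t\bigr)^2\,\mathrm{d}t
=\frac1{(\log n)^2}\sum_{k=1}^{n-1}k^2b_k^2\log\Bigl(1+\frac1k\Bigr)Y_k^2
\sim\frac{A_n}{(\log n)^2}.
\]
Also $(B^{(n)}_1)^2=(1+o(1))\,nY_n^2/\log n$. The continuous mapping theorem
gives
\[
\Bigl(\frac{A_n}{(\log n)^2},\ \frac{nY_n^2}{\log n}\Bigr)\liml(\Lambda,B_1^2).
\]
By \eqref{REC}, $\wh p_n-3/4=(nY_n^2-D_n)/(4A_n)$. The theorem follows, because
$D_n\sim\log n$ and $\Lambda>0$ almost surely.
\end{proof}

\subsection{The superdiffusive regime}

\begin{proof}[Proof of Theorem \ref{T-SR}]
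Here $0<\delta<1$. Fix a trajectory with $C<\infty$. By \eqref{REC},
\begin{equation}
\label{RATIO}
\frac{A_{n+1}}{A_n}=1+\frac1n\Bigl(\delta_n+\frac{D_n}{A_n}\Bigr).
\end{equation}
Since $D_n\geq0$ and $\delta_n\to\delta$, it follows that
$A_n\geq n^{\delta/2}$ for large $n$. Then $\delta_n-\delta=O(n^{-\delta/8})$
by \eqref{RATE}, and $D_n/A_n=O(n^{-\delta/8})$ as well. Returning to
\eqref{RATIO}, we obtain
\[
\log\frac{A_{n+1}}{(n+1)^\delta}-\log\frac{A_n}{n^\delta}
=O\bigl(n^{-1-\delta/8}\bigr).
\]
These terms are summable, so $A_n/n^\delta$ has a limit $W\in(0,\infty)$.
Dividing \eqref{REC} by $n^\delta$ shows that $S_n^2/n^{4p-2}\to\delta W>0$. As
the steps are $\pm1$, the sign of $S_n$ is eventually constant. Hence
$S_n/n^{2p-1}$ has a limit $L$, with $L^2=\delta W>0$.

In particular, \eqref{GROWTH} holds with $v_n=n^{4p-3}$ and $4W=J$. Steps 2 and
3 in the proof of Theorem \ref{T-DR} give the remaining assertions.
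\end{proof}

\end{document}
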